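\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\var}{var}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Collapse and Memory in Multilevel Langevin Sampling for Inverse Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilevel methods for inverse problems spend their early iterations on coarse forward models and rely on the iteration to forget the resulting errors. For the multilevel interacting Langevin sampler, this has been analyzed in the mean-field limit. We ask whether an ensemble of $M$ particles in dimension $d$ forgets its coarse levels, and find a sharp transition at $M=2d+1$. For $M\le 2d$ the ensemble collapses onto a random affine subspace of dimension $\lfloor (M-1)/2\rfloor$, about half the dimension that $M$ points can span. We compute every collapse rate. The rates depend neither on the levels nor on the posterior, which need not be log-concave. For linear models, an offset in the first coarse model displaces the limiting subspace permanently. For $M\ge 2d+2$ errors are forgotten geometrically, and we prove the multilevel cost bound for the finite ensemble, relative to an explicit stationary law.
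\end{abstract}

{\bf keywords} multilevel methods, ensemble Kalman sampler, ensemble collapse, inverse problems

\section{Introduction}
Sampling from the posterior of an inverse problem takes many evaluations of a forward model, and accurate evaluations are expensive. Weissmann, Wilson and Zech \cite{WWZ} reduce this cost by refining the model while the solver runs. Their framework applies to iterations whose errors satisfy
\begin{equation}\label{eq:decay}
e_{j+1}\le c\,e_j+l_j^{-\alpha},\qquad c\in(0,1),
\end{equation}
where $l_j$ is both the level and the cost of step $j$. After $K$ steps, the model error of step $j$ is damped by the factor $c^{K-1-j}$. Early levels may therefore be coarse, and accuracy $\eps$ costs $O(\eps^{-1/\alpha})$. Other accuracy schedules are studied in \cite{VG,PJ}, and ensembles that carry several levels at once in \cite{BIS}.

One application in \cite{WWZ} is a multilevel version of the interacting Langevin sampler of \cite{GHLS}. Its analysis concerns infinitely many particles and assumes a lower bound on their covariance. A finite ensemble, however, moves only in the directions in which it is spread. If the spread in one direction dies out, then an error that a coarse model has caused in that direction can no longer be repaired. This leads to our question: \emph{does a finite ensemble forget its coarse levels?}

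The closest earlier results concern a fixed forward model. N\"usken and Reich \cite{NR} observed that the finite system does not preserve the posterior, estimated its variance heuristically for $d=1$, and introduced a correction term. The corrected system is ergodic for $M\ge d+2$ \cite{GNR}, and Tan and Chen \cite{TC} recently established its geometric ergodicity. Mean-field limits are proved in \cite{DL,Vaes}, and affine invariant convergence rates in \cite{Aff}. To our knowledge, the almost sure long-time behaviour of the uncorrected system, which is the one used in \cite{GHLS,WWZ}, has not been determined even for a single level.

\paragraph{Contributions} We obtain the following results.
\begin{itemize}
\item We determine the exponential rate of every eigenvalue of the ensemble covariance. For $M\le 2d$ the particles converge to a random subspace of dimension $\lfloor (M-1)/2\rfloor$, and for even $M$ we identify the distribution they sample there. The derivative-free version of the sampler collapses at least as fast.
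\item For linear models we compute exactly how an offset in a coarse model propagates. It decays at rate $(M-2d-1)/M$ if $M\ge 2d+2$, decays subexponentially if $M=2d+1$, and persists forever if $M\le 2d$.
\item Above the threshold we prove \eqref{eq:decay}, up to a constant factor in the last term, for the finite ensemble and nonlinear models. Neither convexity nor a covariance bound is assumed. With the correction term, the posterior itself is reached at cost $O(\eps^{-1/\alpha})$.
\end{itemize}

\paragraph{Outline} \S\ref{sec:setting} introduces the sampler. \S\ref{sec:collapse} describes its long-time behaviour, and \S\ref{sec:memory} draws the consequences for multilevel methods. All proofs are in the appendices.

\paragraph{Notation} We write $f\lesssim g$ for an inequality up to a constant that does not depend on the state, the time or the level, and $f\simeq g$ if this holds in both directions. Norms are Euclidean or operator norms unless indicated.

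\section{Inverse problems and the multilevel sampler}\label{sec:setting}

\subsection{Bayesian inference}
Consider a forward model $F:\R^d\to\R^{n_y}$, data $y$, Gaussian noise with covariance $\Gamma$, and the prior $Q_0=\mathcal N(0,\Sigma_0)$. Let $F_l$, $l\in[1,\infty)$, be approximations of $F_\infty:=F$, and set
\[
V_l(x):=\tfrac12\|\Gamma^{-1/2}(F_l(x)-y)\|^2+\tfrac12\|\Sigma_0^{-1/2}x\|^2 .
\]
The posterior is $\rho_*\propto e^{-V}$ with $V:=V_\infty$. We use the following properties of these potentials.

\begin{assumption}\label{ass:V}
There are $\sigma,L,b,\alpha>0$ such that every $V_l$, $l\in[1,\infty]$, is a nonnegative $C^2$ function with $V_l(0)\le b$ and $\|\nabla^2V_l\|\le L$, and for all $x,x'\in\R^d$:
\begin{enumerate}
\item {\bf confinement:} $\langle\nabla V_l(x)-\nabla V_l(x'),x-x'\rangle\ge\sigma\|x-x'\|^2-b$,
\item {\bf approximation:} $|V_l(x)-V(x)|\le b\,l^{-\alpha}(1+\|x\|^2)$.
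\end{enumerate}
\end{assumption}

\begin{example}\label{ex:1}
The assumption holds for affine models with $\|F_l(x)-F(x)\|\lesssim l^{-\alpha}(1+\|x\|)$, such as the finite element models of the source identification problem in \cite{WWZ}. It also holds if the $F_l$ and their first two derivatives are uniformly bounded and $\sup_x\|F_l(x)-F(x)\|\lesssim l^{-\alpha}$. In the second case the posterior can have many modes.
\end{example}

\subsection{Interacting Langevin sampler}
An ensemble $v=(v^{(m)})_{m=1}^M$ has mean $\bar v$, deviations $w^{(m)}:=v^{(m)}-\bar v$ and covariance $C(v):=\frac1M\sum_m w^{(m)}w^{(m)\top}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$. Fix $\tau>0$ and $\beta\ge0$, let $t_j:=j\tau$, and choose levels $l_j\in[1,\infty]$. For $t\in[t_j,t_{j+1})$ the particles solve
\begin{equation}\label{eq:sde}
\dd v_t^{(m)}=-C(v_t)\nabla V_{l_j}(v_t^{(m)})\dd t+\frac{\beta}{M}w_t^{(m)}\dd t+\sqrt{2C(v_t)}\dd W_t^{(m)},
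\end{equation}
with independent Brownian motions $W^{(m)}$. Our main interest is $\beta=0$, the system that Algorithm~2 of \cite{WWZ} discretizes. The choice $\beta=d+1$ is the correction of \cite{NR,GNR}.

\begin{definition}[Admissible level choice]
A level choice is \emph{admissible} if
\[
\var((l_j)_j):=\sum_{j:\ l_j\ne l_{j+1}}(l_j^{-\alpha}+l_{j+1}^{-\alpha})<\infty .
\]
\end{definition}

An admissible choice has a limit $l_*\in[1,\infty]$. Examples are all finite schedules, continued with their last level, and all nondecreasing sequences of powers of two.

We assume $M\ge d+1$ and write $\Omega:=\{v:\det C(v)>0\}$. The initial ensemble is independent of the noise, and its covariance has $d$ distinct positive eigenvalues. This holds almost surely for independent draws from $Q_0$. The solution of \eqref{eq:sde} then exists and stays in $\Omega$ for all finite times (Lemma~\ref{lem:eig}).

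\begin{remark}\label{rmk:small}
If $M\le d$, then particles drawn from $Q_0$ stay in their initial affine hull, which has dimension $M-1$. The restrictions of the $V_l$ to this hull again satisfy Assumption~\ref{ass:V}. Theorems~\ref{thm:collapse} and \ref{thm:avg} therefore apply with $d$ replaced by $M-1$.
\end{remark}

\section{Long-time behaviour of the finite ensemble}\label{sec:collapse}
The results are expressed through the numbers
\[
N:=M-1+\beta,\qquad \gamma_i:=\frac{2(N-2i)}{M},\qquad r:=\min\{d,\lfloor N/2\rfloor\}.
\]

\subsection{Collapse}
\begin{theorem}[Collapse rates]\label{thm:collapse}
Let Assumption~\ref{ass:V} hold and let the levels be admissible. Almost surely,
\begin{equation}\label{eq:rates}
\lim_{t\to\infty}\frac1t\log\lambda_i(v_t)=\min\{0,\gamma_i\},\qquad i=1,\dots,d .
\end{equation}
If $N<2d$, there is a random affine subspace $\cS\subset\R^d$ of dimension $r$ such that, almost surely, $\max_m\operatorname{dist}(v_t^{(m)},\cS)\to0$ exponentially fast.
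\end{theorem}
\begin{proof}
See Appendix~\ref{app:collapse}.
\end{proof}

For $\beta=0$ and $M\le2d$, the finite-ensemble analogue of the covariance hypothesis in \cite[Proposition~5.2]{WWZ} thus fails almost surely, for every admissible level choice. By Remark~\ref{rmk:small}, a small ensemble in a high-dimensional space loses about half of its initial span.

Without a potential, $C(v_t)$ is a rescaled Brownian motion of ellipsoids, and the $\gamma_i$ are its classical growth rates \cite{NRW}. Theorem~\ref{thm:collapse} says that a confining potential stops the growing directions and never rescues a shrinking one. The second statement is the difficult part. For a non-Gaussian posterior the drift need not contract the covariance, and a degenerating covariance no longer confines the mean.

\subsection{The sampled distribution}
For an affine subspace $\cS$ of dimension $k$, let $\Omega_\cS$ be the set of ensembles whose affine hull is $\cS$. On $\Omega_\cS$ define
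\[
\nu_{l,\cS}(\mathrm dv):=(\lambda_1\cdots\lambda_k)^{(\beta-k-1)/2}\prod_{m=1}^M e^{-V_l(v^{(m)})}\dd v ,
\]
where $\mathrm dv$ is Lebesgue measure on $\cS^M$. We omit $\cS$ when $\cS=\R^d$, and write $\bar\nu$ for the normalization of a finite measure $\nu$. The next statement follows quickly from two identities in \cite{NR,GNR}.

\begin{proposition}[Stationary law]\label{prop:inv}
Let Assumption~\ref{ass:V} hold, let $M\ge d+2$ and fix a level $l$. Then $\nu_l$ is reversible for \eqref{eq:sde}, and it is finite if and only if $N>2d$. In that case $\bar\nu_l$ is the only invariant probability measure on $\Omega$. Otherwise there is none.

If $N>2d$ and $V_l$ is quadratic, then each particle under $\bar\nu_l$ has the mean of the level-$l$ posterior and $(N-d)/M$ times its covariance.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:inv}.
\end{proof}

For $\beta=0$ and $d=1$ the factor is $(M-2)/M$, so the approximation in \cite[Example~2.2]{NR} is exact for $M\ge4$. In the next theorem we set $\cS:=\R^d$ if $N\ge2d$.

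\begin{theorem}[Time averages]\label{thm:avg}
In the setting of Theorem~\ref{thm:collapse}, let $1\le r\le M-2$. (For $\beta=0$ this holds whenever $M\ge3$.) Almost surely:
\begin{enumerate}
\item If $N>2r$, then $\frac1T\int_0^T\delta_{v_t}\dd t\to\bar\nu_{l_*,\cS}$ weakly as $T\to\infty$.
\item If $N=2r$, then $\frac1T\int_0^T\mathbf 1\{\lambda_r(v_t)\ge\eta\}\dd t\to0$ for every $\eta>0$.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:avg}.
\end{proof}

In case 1 the ensemble adapts completely to the final level within $\cS$. The earlier levels enter the limit only through the position of $\cS$.

\begin{example}[Continuation of Example~\ref{ex:1}]
Take a linear model, $d=100$ and $\beta=0$. For $M=2000$, the ensemble size used in \cite{WWZ}, the stationary mean is exact and the covariance is $5.05\%$ too small. For $M=150$ the initial ensemble spans $\R^{100}$, but only $74$ dimensions survive, and $\lambda_{100}(v_t)=e^{-0.68t+o(t)}$. Under the limit law, a particle has exactly half the covariance of the level-$l_*$ posterior restricted to $\cS$.
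\end{example}

\subsection{The derivative-free sampler}
The ensemble Kalman sampler of \cite{GHLS} replaces $C\nabla V_l(v^{(m)})$ in \eqref{eq:sde} by
\[
C^{v,F_l}\Gamma^{-1}(F_l(v^{(m)})-y)+C\Sigma_0^{-1}v^{(m)},\qquad C^{v,F_l}:=\frac1M\sum_n w^{(n)}F_l(v^{(n)})^\top .
\]

\begin{proposition}\label{prop:free}
Let each $F_l$ be globally Lipschitz and let the levels be arbitrary. The derivative-free sampler exists for all times, and almost surely $\limsup_{t\to\infty}\frac1t\log\lambda_i(v_t)\le\gamma_i$ for all $i$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:free}.
\end{proof}

\section{Memory of the coarse levels: Multilevel error analysis}\label{sec:memory}

\subsection{Exact error propagation for linear forward operators}
Let $F$ be linear, so that $V$ is quadratic with Hessian $A$. A coarse model $x\mapsto Fx+\varrho$ has the potential $V(\cdot-a)$, up to a constant, where $a=-A^{-1}F^\top\Gamma^{-1}\varrho$. To isolate the influence of one level, we compare two runs with the same initial ensemble and the same noise. The run $v_t$ always uses $V$. The run $\tilde v_t$ uses $V(\cdot-a)$ on $[0,\tau)$ and $V$ afterwards.

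\begin{theorem}[Memory of a coarse level]\label{thm:memory}
Let $a\ne0$. The difference $\Delta_t:=\tilde v_t^{(m)}-v_t^{(m)}$ does not depend on $m$. The quantity $Q_t:=\Delta_t^\top C(v_t)^{-1}\Delta_t$ satisfies $Q_\tau>0$ and
\begin{equation}\label{eq:gbm}
Q_{\tau+t}=Q_\tau\exp\big(-\gamma_d\,t+\sqrt{8/M}\,\hat B_t\big),\qquad t\ge0,
\end{equation}
for a standard Brownian motion $\hat B$. Almost surely:
\begin{enumerate}
\item If $N\ge2d$, then $\Delta_t\to0$ and $\frac1t\log\|\Delta_t\|\to-(N-2d)/M$.
\item If $N<2d$, then the limiting subspaces of the two runs are parallel and disjoint.
\end{enumerate}
In case 2 the memory is also present in law. For all but finitely many $s\in\R$, the laws of $v_t$ and of the run with offset $sa$ stay apart in total variation as $t\to\infty$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:memory}.
\end{proof}

For $\beta=0$ and $M\ge2d+1$, the pathwise counterpart of the factor $c$ in \eqref{eq:decay} is therefore $\exp(-\tau(M-2d-1)/M)$. For $M\le2d$, running the exact model forever does not undo a single coarse interval.

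\subsection{Multilevel convergence above the threshold}
We return to general forward models.

\begin{theorem}[Multilevel convergence]\label{thm:ML}
Let Assumption~\ref{ass:V} hold, let $M\ge d+2$ and $N>2d$, and draw the initial particles independently from $Q_0$. For every $\tau>0$ there are $c\in(0,1)$ and $b_0,\delta>0$ such that all level choices with $\var((l_j)_j)\le\delta$ satisfy
\begin{equation}\label{eq:TV}
\|\mathrm{Law}(v_{t_K})-\bar\nu_\infty\|_{\rm TV}\le b_0\Big(c^K+\sum_{j=0}^{K-1}c^{K-1-j}l_j^{-\alpha}\Big),\qquad K\ge1 .
\end{equation}
For small $\eps>0$, the choice
\begin{equation}\label{eq:levels}
K=\Big\lceil\frac{\log(\eps/(2b_0))}{\log c}\Big\rceil,\qquad
l_j=\Big(\frac{2b_0}{\eps\,(1-c^{1/(1+\alpha)})}\Big)^{1/\alpha}c^{\frac{K-1-j}{1+\alpha}},\quad j<K,
\end{equation}
gives error at most $\eps$ at cost $\sum_{j<K}l_j\simeq\eps^{-1/\alpha}$.
\end{theorem}
\begin{proof}
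See Appendix~\ref{app:ML}.
\end{proof}

The levels \eqref{eq:levels} are those of \cite{WWZ}. For $\beta=0$ the condition $N>2d$ reads $M\ge2d+2$, and Proposition~\ref{prop:inv} shows that it cannot be weakened. For $\beta=d+1$ it is automatic and $\bar\nu_\infty=\rho_*^{\otimes M}$. The case of a constant level with $\beta=d+1$ is the geometric ergodicity studied in \cite{TC}, whose Lyapunov functions also use negative powers of the covariance.

\section{Conclusion}
An ensemble of $d+1$ particles can span the parameter space, but the uncorrected interacting Langevin sampler needs $2d+2$ particles to have a nondegenerate stationary law and to forget coarse levels geometrically. With at most $2d$ particles it settles on a random subspace. For an ensemble that spans $\R^d$, multiplicative inflation prevents this once $\beta>2d+1-M$.

Our results concern continuous time, and the constants in Theorem~\ref{thm:ML} are not explicit in $d$ and $M$. We proved the collapse for nonlinear models, but the permanent displacement only for offsets in linear models. The law of $\cS$ and the effect of time discretization remain to be studied.

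\appendix

\section{Energy and eigenvalue estimates}
At level $l$, the generator and the rate of quadratic variation of $f(v_t)$ are
\[
\cL_lf=\sum_m\Big[\Big\langle\tfrac\beta M w^{(m)}-C\nabla V_l(v^{(m)}),\nabla_mf\Big\rangle+\Tr(C\nabla_m^2f)\Big],\qquad
q(f)=2\sum_m\|C^{1/2}\nabla_mf\|^2 .
\]
We write $P^k$ for the projection onto the span of the top $k$ eigenvectors of $C$, and
\[
h_l:=1+\frac1M\sum_mV_l(v^{(m)}),\quad
D:=\frac1M\sum_m\|C^{1/2}\nabla V_l(v^{(m)})\|^2,\quad
G:=\frac1M\sum_m\nabla V_l(v^{(m)})w^{(m)\top}.
\]
Along a trajectory, $D$ and $G$ are evaluated at the current level. For a continuous local martingale $\cM$ starting at zero, we use the exponential inequality
\begin{equation}\label{eq:EM}
\PP\Big(\sup_t(\cM_t-\epsilon\langle\cM\rangle_t)\ge u\Big)\le e^{-2\epsilon u},\qquad\epsilon,u>0 .
\end{equation}
In particular, $\sup_{s\le t}|\cM_s|=o(t)$ almost surely if $\langle\cM\rangle_t\lesssim t$.

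\begin{lemma}\label{lem:energy}
Uniformly in $l$, we have $h_l\simeq1+\|v\|^2$ and, with a constant $c_1>0$,
\[
\Tr C\lesssim\sqrt{1+D},\qquad\cL_lh_l\le c_1-D/2,\qquad q(h_l)\le D .
\]
Moreover, for $\eta,R>0$ and $1\le k\le d$, the ensembles with $\lambda_k\ge\eta$, $D\le R$ and $\|(I-P^k)\bar v\|\le R$ lie in a bounded set that does not depend on $l$.
\end{lemma}
\begin{proof}
Nonnegativity and the Hessian bound give $\|\nabla V_l(0)\|^2\le2Lb$. Hence $\|\nabla V_l(x)\|\lesssim1+\|x\|$ and $V_l(x)\lesssim1+\|x\|^2$. Confinement gives
\[
\tfrac{\mathrm d}{\mathrm ds}V_l(sx)\ge\sigma s\|x\|^2-b/s-\sqrt{2Lb}\,\|x\| .
\]
Integrating over $s\in[\frac12,1]$ and using $V_l\ge0$ yields $1+V_l(x)\gtrsim1+\|x\|^2$.

Since $\sum_mw^{(m)}=0$, we may subtract $\nabla V_l(\bar v)$ from each gradient in $G$. Thus, for unit vectors $u$,
\begin{equation}\label{eq:G}
\Tr G\ge\sigma\Tr C-b,\qquad|\Tr G|\le L\Tr C,\qquad|u^\top Gu|\le L\sqrt{u^\top Cu\,\Tr C}.
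\end{equation}
Because $\frac1M\sum_m\|C^{-1/2}w^{(m)}\|^2=d$, Cauchy--Schwarz also gives $\Tr G\le\sqrt{dD}$. This proves $\Tr C\lesssim\sqrt{1+D}$. It follows that $\cL_lh_l\le-D+(1+\beta/M)L\Tr C\le c_1-D/2$. Also $q(h_l)=2D/M\le D$.

For the last claim, $D\le R$ bounds $\Tr C$. Since $C\succeq\eta P^k$, we get $\|P^k\nabla V_l(\bar v)\|\le\sqrt{R/\eta}+L\sqrt{\Tr C}$. With $z=(I-P^k)\bar v$,
\[
\sigma\|P^k\bar v\|^2-b\le\langle\nabla V_l(\bar v)-\nabla V_l(z),P^k\bar v\rangle\le\big(\|P^k\nabla V_l(\bar v)\|+\|\nabla V_l(z)\|\big)\|P^k\bar v\| .
\]
So $P^k\bar v$, and therefore $v$, is bounded.
\end{proof}

\begin{lemma}\label{lem:eig}
From every initial point in $\Omega$, equation \eqref{eq:sde} has a unique global solution in $\Omega$. With a standard $d\times d$ matrix Brownian motion $B$,
\begin{equation}\label{eq:C}
\dd C=\Big(\frac{2N}MC-CG-G^\top C\Big)\dd t+\sqrt{2/M}\,C^{1/2}(\mathrm dB+\mathrm dB^\top)C^{1/2}.
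\end{equation}
Initially distinct eigenvalues stay distinct, and $x_i:=\log\lambda_i$ solves
\begin{equation}\label{eq:x}
\dd x_i=\Big(\gamma_i+\frac4M\sum_{j>i}\phi_{ij}-\frac4M\sum_{j<i}\phi_{ji}-g_i\Big)\dd t+\sqrt{8/M}\dd B_i .
\end{equation}
Here $\phi_{ij}:=(e^{x_i-x_j}-1)^{-1}$, the $B_i$ are independent Brownian motions, and $|g_i|\le2L\sqrt{\lambda_i\Tr C}$.
\end{lemma}
\begin{proof}
The coefficients are locally Lipschitz on $\Omega$. It\^o's formula gives \eqref{eq:C} with $\mathrm dB=M^{-1/2}\sum_m\mathrm dW^{(m)}(C^{-1/2}w^{(m)})^\top$, which is a Brownian motion by L\'evy's criterion. On each interval $[t_j,t_{j+1}]$, the bound $\cL_lh_l\le c_1$ keeps the path bounded up to its exit time from $\Omega$. By \eqref{eq:C}, $\log\det C$ has drift $\sum_i\gamma_i-2\Tr G$ and variance rate $8d/M$. By \eqref{eq:G} it stays finite, so there is no exit.

Let $u_i$ be unit eigenvectors of $C$. Up to the first collision time $T$, second-order eigenvalue perturbation and \eqref{eq:C} give
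\[
\dd\lambda_i=\lambda_i\Big(\frac{2N}M-2u_i^\top Gu_i+\frac4M\sum_{j\ne i}\frac{\lambda_j}{\lambda_i-\lambda_j}\Big)\dd t+\sqrt{8/M}\,\lambda_i\dd B_i ,
\]
where $\mathrm dB_i=u_i^\top\mathrm dB\,u_i$. The fraction in the sum equals $\phi_{ij}$ for $j>i$ and $-1-\phi_{ji}$ for $j<i$. This yields \eqref{eq:x} with $g_i=2u_i^\top Gu_i$, and \eqref{eq:G} bounds $g_i$.

We exclude collisions by McKean's argument. Let $\Xi(x):=\sum_{i<j}\log(2\sinh\frac{x_i-x_j}2)$. The drift in \eqref{eq:x} is $\frac4M\nabla\Xi-g$ plus a multiple of $(1,\dots,1)$, a direction in which $\Xi$ is constant. By the Vandermonde formula, $e^\Xi=\det(e^{((d+1)/2-j)x_i})_{i,j}$ is an eigenfunction of the Laplacian. So $\Tr\nabla^2\Xi+\|\nabla\Xi\|^2$ is constant, and
\[
\dd\Xi=(\mathrm{const}-\langle g,\nabla\Xi\rangle)\dd t+\dd\cM,\qquad\dd\langle\cM\rangle=\tfrac8M\|\nabla\Xi\|^2\dd t .
\]
On $\{T<\infty\}$, the process $g$ is bounded on $[0,T)$. By Cauchy--Schwarz, $\Xi_t\ge\cM_t-Z(1+\langle\cM\rangle_t^{1/2})$ there, with a finite random $Z$. The right side has upper limit greater than $-\infty$ as $t\uparrow T$. Indeed, it converges if $\langle\cM\rangle_T<\infty$, and otherwise a time change and the law of the iterated logarithm apply. But a collision forces $\Xi_t\to-\infty$. Hence $T=\infty$.
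\end{proof}

The interactions $\phi_{ij}$ are singular. We avoid them by using two approximations of $x_k$. For $0<p\le\frac12$ put
\[
Y^+:=\frac1p\log\sum_{i\ge k}\lambda_i^p,\qquad Y^-:=-\frac1p\log\sum_{i\le k}\lambda_i^{-p},\qquad\text{so that}\quad0\le\pm(Y^\pm-x_k)\le\frac{\log d}p .
\]

\begin{lemma}\label{lem:Y}
There is $c_2>0$, independent of $l$, $k$ and $p$, such that at ensembles with distinct eigenvalues
\[
\pm(\cL_lY^\pm-\gamma_k)\le4p+c_2\min\{1,\lambda_k^p\}\sqrt{1+D},\qquad q(Y^\pm)\le4 .
\]
\end{lemma}
\begin{proof}
The derivatives $\omega_i:=\partial Y^\pm/\partial x_i$ form a probability vector, supported on $i\ge k$ for $Y^+$ and on $i\le k$ for $Y^-$. Hence $q(Y^\pm)\le8/M\le4$. By \eqref{eq:x},
\[
\cL_lY^\pm=\sum_i\omega_i\gamma_i+\frac4M\sum_{i<j}(\omega_i-\omega_j)\phi_{ij}\pm\frac{4p}M\sum_i\omega_i(1-\omega_i)-\sum_i\omega_ig_i .
\]
Since the $\gamma_i$ decrease, $\pm(\sum_i\omega_i\gamma_i-\gamma_k)\le0$. If $i$ or $j$ lies outside the support of $\omega$, then $\pm(\omega_i-\omega_j)\le0$. If both lie inside, then with $u=x_i-x_j>0$,
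\[
|\omega_i-\omega_j|\,\phi_{ij}=\max\{\omega_i,\omega_j\}\frac{1-e^{-pu}}{e^u-1}\le p(\omega_i+\omega_j).
\]
The second and third terms, multiplied by $\pm1$, thus contribute at most $4pd/M\le4p$.

Finally, $\omega_i\sqrt{\lambda_i}\le\lambda_k^p(\Tr C)^{1/2-p}$. For $Y^+$ this follows from $\lambda_i\le\lambda_k$ on the support, and for $Y^-$ from $\omega_i\le(\lambda_k/\lambda_i)^p$. So $|\sum_i\omega_ig_i|\le2Ld\,\lambda_k^p(\Tr C)^{1-p}$. This is at most $2Ld\min\{1,\lambda_k^p\}(1+\Tr C)$, and Lemma~\ref{lem:energy} completes the proof.
\end{proof}

We will twice use the following elementary fact. For $a_0>0$ let $\eta_0:=(a_0/c_2)^{1/p}$ and $R_0:=(c_2/a_0)^2$. Then
\begin{equation}\label{eq:bad}
-2a_0(1+D)+c_2\min\{1,\lambda_k^p\}\sqrt{1+D}\le-a_0\quad\text{unless }\lambda_k\ge\eta_0\text{ and }D\le R_0 .
\end{equation}

\section{Proofs of Section~\ref{sec:collapse}}

\subsection{Proof of Theorem~\ref{thm:collapse}}\label{app:collapse}
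\begin{proof}
Constants in this proof may depend on $\var((l_j)_j)$.

\emph{Step 1: an energy that does not increase when the level changes.}
By Assumption~\ref{ass:V} and Lemma~\ref{lem:energy}, $h_{l_{j+1}}\le(1+\delta_j)h_{l_j}$ with $\delta_j\ge0$ and $\sum_j\delta_j\lesssim\var((l_j)_j)$. Put
\begin{equation}\label{eq:kappa}
\kappa_j:=\prod_{i<j}(1+\delta_i)^{-1}\ge\kappa:=e^{-\sum_i\delta_i}>0,
\end{equation}
and $H_t:=\kappa_jh_{l_j}(v_t)$ on $[t_j,t_{j+1})$. Then $H_t\simeq1+\|v_t\|^2$, the jumps of $H$ are nonpositive, and
\begin{equation}\label{eq:H}
\dd H\le(c_1-\kappa D/2)\dd t+\dd\cM^H,\qquad\dd\langle\cM^H\rangle\le D\dd t .
\end{equation}
By \eqref{eq:EM} with $\epsilon=\kappa/4$, almost surely
\begin{equation}\label{eq:avg}
\limsup_{t\to\infty}\frac1t\Big(H_t+\frac\kappa4\int_0^tD\dd s\Big)\le c_1 .
\end{equation}
In particular $\|v_t\|^2=O(t)$ and $\lambda_1(v_t)=O(t)$. So $\limsup x_k(t)/t\le0$ for all $k$.

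\emph{Step 2: lower bounds.}
Fix $k$, $p$ and $R>0$, and let $\cM$ be the martingale part of $Y^-$. While $Y^-\le-R$, we have $\lambda_k^p\le de^{-pR}$. If $Y_t^-<-R$, we integrate Lemma~\ref{lem:Y} from the last time before $t$ at which $Y^-=-R$, or from $0$ if there is none. In all cases,
\[
Y_t^-\ge\min\{Y_0^-,-R\}+t\min\{0,\gamma_k-4p\}-c_2de^{-pR}\int_0^t(1+D)\dd s-2\sup_{s\le t}|\cM_s| .
\]
Divide by $t$, use \eqref{eq:avg}, and let $t\to\infty$, $R\to\infty$ and $p\to0$ in this order. We obtain $\liminf x_k(t)/t\ge\min\{0,\gamma_k\}$ for all $k$. With Step 1, this proves \eqref{eq:rates} for $i\le r$.

\emph{Step 3: convergence of principal subspaces.}
Let $r\le k<d$, and suppose that \eqref{eq:rates} holds for $i=k+1$. We show that $P_t^k$ and $z_t:=(I-P_t^k)\bar v_t$ converge exponentially fast. The idea comes from Raghunathan's proof of the multiplicative ergodic theorem \cite{Rag}.

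For an integer $n$ and $t\in[n,n+1]$, let $J_t:=1+\frac1M\sum_m\|C(v_n)^{-1/2}(v_t^{(m)}-\bar v_n)\|^2$. Then $J_n=1+d$ and $\Tr(C(v_n)^{-1}C(v_t))\le J_t$. By Cauchy--Schwarz,
\[
\cL_lJ\le2\big(\sqrt D+1+\beta/M\big)J,\qquad q(J)\le4J^2 .
\]
So $\log J_t$ is at most a constant, plus $2\int_n^{n+1}\sqrt D\dd s$, plus a martingale with quadratic variation at most $4$. The integral is $O(\sqrt n)$ by \eqref{eq:avg}. The supremum of the martingale is $O(\sqrt n)$ by \eqref{eq:EM} and Borel--Cantelli. Therefore, uniformly on $[n,n+1]$,
\begin{equation}\label{eq:move}
\max_m\|(I-P_n^k)(v_t^{(m)}-\bar v_n)\|^2\le M\lambda_{k+1}(v_n)J_t\le e^{\gamma_{k+1}n+o(n)} .
\end{equation}
The same exponential bound follows for $\|(I-P_n^k)C(v_t)(I-P_n^k)\|$. If $k\ge1$, then $C(v_t)\succeq\lambda_k(v_t)P_t^k$ and Step 2 give
\[
\|(I-P_n^k)P_t^k\|^2\le\exp\big((\gamma_{k+1}-\min\{0,\gamma_k\})n+o(n)\big).
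\]
The rate is negative, and $\|P_t^k-P_n^k\|=\|(I-P_n^k)P_t^k\|$ because the two orthogonal projections have equal rank. Summing over $n$ shows that $P_t^k$ converges exponentially fast. For $k=0$ this is trivial. The claim for $z_t$ follows from \eqref{eq:move}, from $\|\bar v_t\|=O(\sqrt t)$, and from
\[
z_t-z_n=(P_n^k-P_t^k)\bar v_t+(I-P_n^k)(\bar v_t-\bar v_n).
\]

\emph{Step 4: a process with negative drift.}
Fix $r<k\le d$, so that $\gamma_k<0$. Let $p:=\min\{\frac12,|\gamma_k|/16\}$, $\theta:=|\gamma_k|/(8c_1)$ and $X:=Y^++\theta H\ge x_k$. The martingale part $\cM$ of $X$ has variance rate at most $8+2\theta^2D$. Choose $\epsilon>0$ with $8\epsilon\le|\gamma_k|/8$ and $2\theta^2\epsilon\le\theta\kappa/4$. By Lemma~\ref{lem:Y} and \eqref{eq:H}, the drift of $X+\epsilon\langle\cM\rangle$ is at most
\[
-|\gamma_k|/2-\theta\kappa D/4+c_2\min\{1,\lambda_k^p\}\sqrt{1+D}.
\]
Apply \eqref{eq:bad} with $a_0:=\min\{|\gamma_k|/4,\theta\kappa/8\}$, and call a time \emph{bad} if $\lambda_k\ge\eta_0$ and $D\le R_0$. If $[s,t)$ contains no bad time, then
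\begin{equation}\label{eq:X}
x_k(t)\le X_s-a_0(t-s)+Z_s,\qquad Z_s:=\sup_{u\ge s}\big(\cM_u-\cM_s-\epsilon(\langle\cM\rangle_u-\langle\cM\rangle_s)\big).
\end{equation}
By \eqref{eq:EM}, $Z_s$ is finite almost surely, and $Z_s<1/\epsilon$ with probability at least $\frac12$ given the past $\cF_s$. There are two consequences.
\begin{itemize}
\item[(a)] If the set of bad times is bounded, then $\lambda_k\to0$.
\item[(b)] If $X_s\le\log\eta_0-1/\epsilon$, then $\PP(\lambda_k\to0\mid\cF_s)\ge\frac12$. Indeed, on $\{Z_s<1/\epsilon\}$, inequality \eqref{eq:X} rules out a first time after $s$ at which $\lambda_k=\eta_0$, so (a) applies.
\end{itemize}

\emph{Step 5: bounded energy gives a uniform chance of collapse.}
We claim that for every $R>0$ there is $\pi_R>0$ such that, for all $s$,
\begin{equation}\label{eq:chance}
\PP(\lambda_k\to0\mid\cF_s)\ge\pi_R\quad\text{on }\{\|v_s\|^2\le R\}.
\end{equation}
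Run the process from time $s$ to time $s+T$, and stop it when $\|v\|^2$ reaches $4R$. Changing the drift of each particle to $-2w^{(m)}$ amounts to adding $\sqrt{2C}\,u^{(m)}$, where
\[
\sum_m\|u^{(m)}\|^2\le MD+(2+\beta/M)^2Md .
\]
Before stopping, this is at most a constant $c_R$, however small the eigenvalues are. By Girsanov's theorem, the changed drift arises under a measure $\PP'$ whose density $\Lambda$ satisfies $\E[\Lambda^2\mid\cF_s]\le e^{c_RT}$.

Under $\PP'$, the drift of $\|v\|^2$ is $-2M\Tr C$ and that of $\Tr C$ is at most $-2\Tr C$. So the stopped processes $\|v_t\|^2$ and $e^{2(t-s)}\Tr C(v_t)$ are nonnegative supermartingales, and both start at a value at most $R$. Consequently the event
\[
\mathcal E:=\Big\{\sup_{s\le t\le s+T}\|v_t\|^2<4R,\ \Tr C(v_{s+T})\le4Re^{-2T}\Big\}
\]
has $\PP'(\mathcal E\mid\cF_s)\ge\frac12$. By Cauchy--Schwarz, $\PP(\mathcal E\mid\cF_s)\ge\frac14e^{-c_RT}$. On $\mathcal E$, the sum $X_{s+T}+2T$ is bounded above by a constant that depends on $R$ but not on $s$ or $T$. For large $T=T(R)$, statement (b) therefore applies at time $s+T$. This proves \eqref{eq:chance}.

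By L\'evy's zero--one law along rational times, \eqref{eq:chance} implies that $\lambda_k\to0$ almost surely on the event $\{\liminf_t\|v_t\|<\infty\}$.

\emph{Step 6: induction from the smallest eigenvalue.}
Let $r<k\le d$, and assume \eqref{eq:rates} for all $i>k$. Then $(I-P_t^k)\bar v_t$ is almost surely bounded in $t$. For $k=d$ it vanishes, and for $k<d$ we use Step 3. By the last part of Lemma~\ref{lem:energy}, $\|v_t\|$ is bounded over all bad times. So either the set of bad times is bounded, or $\liminf_t\|v_t\|<\infty$. By (a) and Step 5, $\lambda_k\to0$ almost surely.

Now let $p\in(0,\frac12]$ be arbitrary. By \eqref{eq:avg}, $\int_0^t\lambda_k^p\sqrt{1+D}\dd s=o(t)$. Lemma~\ref{lem:Y} gives $\limsup x_k(t)/t\le\gamma_k+4p$. Letting $p\to0$ and using Step 2 proves \eqref{eq:rates} for $i=k$, which completes the induction.

If $N<2d$, then $r<d$. Apply Step 3 with $k=r$, call the limits $P_\infty$ and $z_\infty$, and set $\cS:=z_\infty+\operatorname{range}P_\infty$. Each term on the right of
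\[
(I-P_\infty)v_t^{(m)}-z_\infty=(P_t^r-P_\infty)v_t^{(m)}+(I-P_t^r)w_t^{(m)}+(z_t-z_\infty)
\]
is exponentially small. This proves the last assertion.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:inv}}\label{app:inv}
\begin{proof}
We use the identities $\operatorname{div}_mC=\frac{d+1}Mw^{(m)}$ from \cite{NR} and $C\nabla_m\log\det C=\frac2Mw^{(m)}$ from \cite{GNR}. If $\psi$ is the density of $\nu_l$, they give
\[
\cL_lf=\psi^{-1}\sum_m\operatorname{div}_m(\psi\,C\nabla_mf).
\]
So the process killed outside a smooth, relatively compact domain in $\Omega$ is $\nu_l$-symmetric. By exhaustion and Lemma~\ref{lem:eig}, $\nu_l$ is reversible and invariant for the process itself.

Suppose first that $V_l$ is quadratic with Hessian $A$. Under the product Gaussian, $\bar v$ has covariance $A^{-1}/M$ and is independent of the deviations, and $MC$ is Wishart with $M-1$ degrees of freedom and scale $A^{-1}$. The determinant factor in $\nu_l$ changes the degrees of freedom to $N-d-1$. The resulting density is integrable exactly when $N-d-1>d-1$. In that case exchangeability gives $\E w^{(m)}=0$ and $\operatorname{Cov}(v^{(m)})=A^{-1}/M+\E C=\frac{N-d}MA^{-1}$. A general $e^{-V_l}$ lies between two multiples of Gaussian densities by Lemma~\ref{lem:energy}, so the criterion for finiteness is the same.

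For $M\ge d+2$ the set $\Omega$ is connected. The diffusion is elliptic on $\Omega$, so it has a positive transition density. If $\pi$ is an invariant probability measure, Doob's theorem \cite[Theorem~4.2.1]{DZ} shows that $\pi$ is unique and that $\PP_v(v_t\in\mathcal K)\to\pi(\mathcal K)$ for all $v$ and all Borel sets $\mathcal K$. Take a compact $\mathcal K\subset\Omega$ with $\pi(\mathcal K)>0$. Invariance of $\nu_l$ and Fatou's lemma give $\nu_l(\Omega)\pi(\mathcal K)\le\nu_l(\mathcal K)<\infty$. Hence $N>2d$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:avg}}\label{app:avg}
\begin{proof}
We identify the limit points of $\pi_T:=\frac1T\int_0^T\delta_{v_t}\dd t$, as is done for extinction in population models \cite{HN}.

The $V_{l_j}$ converge locally uniformly to $V_{l_*}$ and have uniformly bounded Hessians, so their gradients also converge locally uniformly. For $f\in C_c^\infty(\R^{dM})$, It\^o's formula then gives $\int\cL_{l_*}f\dd\pi_T\to0$ almost surely. By separability in the $C^2$ norm on each ball, this holds for all such $f$ simultaneously. Fix a path on which this and the conclusions of Appendix~\ref{app:collapse} hold, and let $\pi$ be a vague limit point of $\pi_T$. It is supported on $\cS^M$.

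On $\cS^M$, the drift and the range of $C$ are parallel to $\cS$. So $\cL_{l_*}$ restricts to the generator $\cL^\cS$ of the $r$-dimensional sampler with potential $V_{l_*}|_\cS$ and the same $M$ and $\beta$. Thus $\int_{\Omega_\cS}\cL^\cS f\dd\pi=0$ for all $f\in C_c^\infty(\Omega_\cS)$. By Echeverr\'ia's theorem \cite[Theorem~4.9.17]{EK}, a finite measure with this property is invariant if the martingale problem is well posed, which holds by Lemma~\ref{lem:eig}. Proposition~\ref{prop:inv} in dimension $r$ shows that $\pi|_{\Omega_\cS}$ is a multiple of $\bar\nu_{l_*,\cS}$ if $N>2r$, and is zero if $N=2r$.

Since $(I-P_t^r)\bar v_t$ is bounded, Lemma~\ref{lem:energy} provides, for all $\eta,R>0$, a compact set $\mathcal K_{\eta,R}\subset\{\lambda_r\ge\eta\}$ that contains $v_t$ whenever $\lambda_r\ge\eta$ and $D\le R$. Note that $\mathcal K_{\eta,R}\cap\cS^M\subset\Omega_\cS$, and that $\pi(\mathcal K_{\eta,R})\ge\limsup\pi_T(\mathcal K_{\eta,R})$ along the sequence defining $\pi$. By \eqref{eq:avg}, the times with $D>R$ have upper density $O(1/R)$.

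If $N=2r$, it follows that $\pi_T(\mathcal K_{\eta,R})\to0$. Letting $R\to\infty$ proves case 2.

Let $N>2r$. It remains to show $\pi(\Omega_\cS)=1$. By the above, it suffices that the upper density of the times with $\lambda_r<\eta$ tends to zero with $\eta$. Take $Y^-$ with $k=r$ and $4p<\gamma_r$. Let $\varphi\ge0$ be the convex $C^1$ function that vanishes on $[-u,\infty)$, has $\varphi''=1/u$ on $(-2u,-u)$, and has slope $-1$ on $(-\infty,-2u]$. It\^o's formula and Lemma~\ref{lem:Y} give
\[
0\le\varphi(Y_T^-)\le-(\gamma_r-4p)\int_0^T\mathbf 1\{Y_t^-\le-2u\}\dd t+c_2de^{-pu}\int_0^T(1+D)\dd t+\frac{2T}u+o(T).
\]
Since $Y^-\le x_r$, the times with $\lambda_r\le e^{-2u}$ have upper density $O(e^{-pu}+1/u)$. So every vague limit point equals the probability measure $\bar\nu_{l_*,\cS}$, and the convergence is weak.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:free}}\label{app:free}
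\begin{proof}
Equation \eqref{eq:C} holds with $CG+G^\top C$ replaced by the positive semidefinite matrix
\[
\Theta:=2C^{v,F_l}\Gamma^{-1}(C^{v,F_l})^\top+2C\Sigma_0^{-1}C .
\]
Consider one interval $[t_j,t_{j+1}]$, and let constants depend on its level. The drift of $\Tr C$ is at most $\frac{2N}M\Tr C$, so $\Tr C$ is bounded along the path. The mean then has a drift of linear growth and bounded noise coefficients, and stays bounded by Gronwall's lemma. Cauchy--Schwarz gives $0\le g_i:=u_i^\top\Theta u_i/\lambda_i\lesssim\Tr C$. Hence the proof of Lemma~\ref{lem:eig} applies and gives global existence in $\Omega$ and \eqref{eq:x}.

Since $g_i\ge0$, the proof of Lemma~\ref{lem:Y} bounds the drift of $Y^+$ by $\gamma_k+4p$ at every level. Its martingale part is $o(t)$, and $p$ is arbitrary.
\end{proof}

\section{Proofs of Section~\ref{sec:memory}}

\subsection{Proof of Theorem~\ref{thm:memory}}\label{app:memory}
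\begin{proof}
Let $\Delta$ solve $\dot\Delta_t=-C(v_t)A(\Delta_t-a\mathbf 1_{t<\tau})$ with $\Delta_0=0$. A translation changes neither the deviations nor the covariance, so $v_t^{(m)}+\Delta_t$ solves the equation for $\tilde v$. By uniqueness it equals $\tilde v_t^{(m)}$.

Write $\|x\|_A^2=x^\top Ax$. Along nonzero solutions of $\dot x=-CAx$ this norm decreases strictly. Thus $\|\Delta_\tau-a\|_A<\|a\|_A$, which gives $0<\|\Delta_\tau\|_A\le2\|a\|_A$. For $t\ge\tau$, the norm $\|\Delta_t\|_A$ is positive and decreasing.

Here $G=AC$. Since $(\mathrm dB+\mathrm dB^\top)^2=2(d+1)I\dd t$, equation \eqref{eq:C} yields
\[
\dd(C^{-1})=\Big(2A+\frac{4(d+1)-2N}MC^{-1}\Big)\dd t-\sqrt{2/M}\,C^{-1/2}(\mathrm dB+\mathrm dB^\top)C^{-1/2}.
\]
(Matrix diffusions of this type appear in \cite{RV}.) For $t\ge\tau$, the motion of $\Delta$ contributes $-2\Delta^\top A\Delta\dd t$ to $\mathrm dQ$, which cancels the contribution of $2A$. Hence
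\[
\dd Q=\frac{4(d+1)-2N}MQ\dd t+\sqrt{8/M}\,Q\dd\hat B ,
\]
which is \eqref{eq:gbm}. In particular $\frac1t\log Q_t\to-\gamma_d$.

Let $N\ge2d$. The rate follows from $\lambda_dQ\le\|\Delta\|^2\le\lambda_1Q$ and \eqref{eq:rates}. If $N=2d$, then $\lambda_1(v_t)=O(t)$ and $\liminf\hat B_t/\sqrt t=-\infty$ give $\liminf\|\Delta_t\|=0$. Monotonicity implies $\Delta_t\to0$.

Let $N<2d$, and let $P_\infty$, $z_\infty$ be as in Appendix~\ref{app:collapse}. The norm $\|(I-P_\infty)C(v_t)\|\le\lambda_1\|P_\infty-P_t^r\|+\lambda_{r+1}$ is exponentially small. So $(I-P_\infty)\Delta_t$ converges exponentially fast to some $\xi$, and the second run has the limiting subspace $\cS+\xi$. Suppose $\xi=0$. Then $(I-P_t^r)\Delta_t$ is exponentially small. The bound
\[
Q_t\le\frac{\|\Delta_t\|^2}{\lambda_r}+\frac{\|(I-P_t^r)\Delta_t\|^2}{\lambda_d},
\]
in which the first term is absent if $r=0$, and \eqref{eq:rates} then give $\limsup\frac1t\log Q_t<-\gamma_d$. This is a contradiction. So $\xi\ne0$ almost surely. As $\xi$ is orthogonal to $\operatorname{range}P_\infty$, the two subspaces are disjoint.

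Finally, $\Delta$ is linear in $a$. In the run with offset $sa$, the expectation of the bounded observable $\exp(-\|(I-P^r)\bar v\|^2)$ therefore tends to
\[
f(s):=\E\exp(-\|z_\infty+s\xi\|^2).
\]
Since $\xi$ is bounded, $f$ extends to an entire function. We have $f(0)>0$, and $f(s)\to0$ as $s\to\pm\infty$ because $\xi\ne0$. So $f(s)=f(0)$ for only finitely many real $s$. For all other $s$, this observable separates the two laws as $t\to\infty$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ML}}\label{app:ML}
We use Harris' theorem in the form of \cite[Theorem~1.3]{HM}. Let $\mathsf P$ be a Markov kernel and $U\ge0$ a function with $\mathsf PU\le a_1U+a_2$, where $a_1<1$. Suppose that $\mathsf P(v,\cdot)\ge a_3\mu$ on $\{U\le R\}$, for some $R>2a_2/(1-a_1)$, $a_3>0$ and a probability measure $\mu$. Then there are $\zeta>0$ and $c\in(0,1)$, depending only on $a_1,a_2,a_3,R$, such that $\mathsf P$ contracts the distance $\int(1+\zeta U)\dd|\mu_1-\mu_2|$ between probability measures by the factor $c$.

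\begin{proof}
\emph{Step 1: contraction, uniformly in the level.}
Take $Y^-$ with $k=d$ and $p:=\min\{\frac12,\gamma_d/16\}$. This function is smooth on $\Omega$, so Lemma~\ref{lem:Y} extends to all of $\Omega$ by continuity. Fix $0<\theta_0\le\min\{\frac14,p\gamma_d/(4c_1)\}$, small enough for Step 2. For $\theta\in[\theta_0/2,\theta_0]$ set
\[
U_{l,\theta}:=\exp(\theta h_l-pY^-)=e^{\theta h_l}\Tr(C^{-p}).
\]
By Lemmas~\ref{lem:energy} and \ref{lem:Y},
\begin{align*}
\frac{\cL_lU_{l,\theta}}{U_{l,\theta}}&\le\theta\cL_lh_l-p\cL_lY^-+\theta^2q(h_l)+p^2q(Y^-)\\
&\le-\frac{p\gamma_d}4-\frac{\theta_0}8D+c_2\min\{1,\lambda_d^p\}\sqrt{1+D}.
\end{align*}
By \eqref{eq:bad} and Lemma~\ref{lem:energy}, the right side is at most some $-a_0<0$ outside a compact subset of $\Omega$. Hence $\cL_lU_{l,\theta}\le-a_0U_{l,\theta}+a_0'$, with constants independent of $l$ and $\theta$. So the time-$\tau$ kernel $\mathsf P_l$ satisfies $\mathsf P_lU_{l,\theta}\le e^{-a_0\tau}U_{l,\theta}+a_0'/a_0$.

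Since $\Tr(C^{-p})\gtrsim h_l^{-p}$, a bound $U_{l,\theta}\le R$ bounds $h_l$ from above and then $\lambda_d$ from below. So $\{U_{l,\theta}\le R\}$ lies in a compact set $\mathcal K\subset\Omega$ with nonempty interior that does not depend on $l$ or $\theta$. Choose a smooth, connected, relatively compact neighbourhood of $\mathcal K$ in $\Omega$. On it the diffusion matrix is smooth, uniformly elliptic and independent of $l$, and the drifts are uniformly bounded. The transition density of the killed process at time $\tau$ is therefore bounded below on $\mathcal K\times\mathcal K$, uniformly in $l$ \cite{Aronson}. Harris' theorem gives common constants $\zeta$ and $c$ for all $l$ and $\theta$.

\emph{Step 2: perturbation of the stationary law.}
By Assumption~\ref{ass:V} and Lemma~\ref{lem:energy}, there are $a_4,a_5>0$, independent of $\theta_0$, with
\begin{align*}
\Big|\prod_me^{-V_l(v^{(m)})}-\prod_me^{-V(v^{(m)})}\Big|&\lesssim l^{-\alpha}e^{-a_4\|v\|^2},\\
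U_{l,\theta}&\lesssim e^{a_5\theta_0\|v\|^2}(\Tr C)^{p(d-1)}(\det C)^{-p}.
\end{align*}
Our choice of $p$ ensures $2p<N-2d$ and $2p<M-d$. For small $\theta_0$, the Wishart criterion in Appendix~\ref{app:inv} shows that the second bound is integrable against $e^{-a_4\|v\|^2}(\det C)^{(\beta-d-1)/2}\dd v$, against $\bar\nu_\infty$, and against $Q_0^{\otimes M}$. The masses $\nu_l(\Omega)$ are bounded below and differ from $\nu_\infty(\Omega)$ by $O(l^{-\alpha})$. Therefore, with a constant $b_1$,
\[
\int(1+\zeta U_{l,\theta})\dd|\bar\nu_l-\bar\nu_\infty|\le b_1l^{-\alpha},\qquad
\int(1+\zeta U_{l,\theta})\dd|Q_0^{\otimes M}-\bar\nu_\infty|\le b_1 .
\]

\emph{Step 3: changing levels.}
The weights of two different levels need not be comparable. We compensate by decreasing $\theta$ at each change. Choose $\delta$ so that $\var((l_j)_j)\le\delta$ implies $\kappa\ge\frac12$ in \eqref{eq:kappa}. Then the functions $U_j:=U_{l_j,\theta_0\kappa_j}$ are covered by Steps 1 and 2, and $U_{j+1}\le U_j$. Let $\mu_j$ be the law of $v_{t_j}$, write $\|\mu\|_j:=\int(1+\zeta U_j)\dd|\mu|$, and set $e_j:=\|\mu_j-\bar\nu_\infty\|_j$. Since $\bar\nu_{l_j}$ is invariant under $\mathsf P_{l_j}$,
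\[
e_{j+1}\le\|\mu_j\mathsf P_{l_j}-\bar\nu_\infty\|_j\le c\,\|\mu_j-\bar\nu_{l_j}\|_j+b_1l_j^{-\alpha}\le c\,e_j+2b_1l_j^{-\alpha}.
\]
Iterating gives \eqref{eq:TV} with $b_0=2b_1$.

For the levels \eqref{eq:levels}, continued with $l_{K-1}$, we have
\[
\sum_{j<K}l_j^{-\alpha}\lesssim\eps\,c^{-\alpha K/(1+\alpha)}\lesssim\eps^{1/(1+\alpha)}.
\]
So for small $\eps$ all levels are at least $1$ and $\var((l_j)_j)\le\delta$. Summing geometric series shows that each of the two terms in \eqref{eq:TV} contributes at most $\eps/2$, and that $\sum_{j<K}l_j\simeq\eps^{-1/\alpha}$.
\end{proof}

\end{document}
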